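# Stochastic Gradient Descent with Constant Staleness on Non-Convex Objectives: The Exact Worst-Case Error Floor of the Delay Equation Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic delay differential equations (SDDEs) give closed-form predictions for asynchronous stochastic gradient descent (ASGD), but these predictions are derived for quadratic objectives. This paper shows that, for constant staleness, the predicted error floor is the exact worst case over non-convex objectives. Consider the SDDE with delay $\tau$ and isotropic Gaussian noise of intensity $\sigma$ in dimension $N$. For every $L$-smooth objective that is bounded below, and throughout the stability range $L\tau<\pi/2$, the long-run mean squared gradient is at most

$$\frac{NL\sigma^2}{2}\cdot\frac{1+\sin L\tau}{\cos L\tau},$$

and a quadratic attains this value. For the discrete algorithm with constant staleness and arbitrary unbiased square-integrable noise, we prove a finite-horizon bound. Its constants are exactly those of the quadratic if there are at most three workers, or if the learning rate lies in the lower half of its stable range. At every stable learning rate, the worst case is within a factor $1.117$ of the quadratic. An example with four workers and non-Gaussian noise shows that this factor cannot always be replaced by one.

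**Index Terms:** Asynchronous distributed optimization, stochastic gradient descent, gradient staleness, stochastic delay differential equations, non-convex optimization, error floor.

## I. Introduction

Large learning models are trained by many workers that compute stochastic gradients in parallel. An asynchronous server applies each gradient on arrival, so that no worker waits for a straggler [2], [3]. In exchange, every gradient is evaluated at an outdated model. This staleness limits the learning rate and raises the level at which training stalls, known as the error floor.

The cost of staleness has been studied in two ways. Bound-type analyses extend the guarantee of Ghadimi and Lan for sequential SGD [4] to stale gradients. They cover bounded or constant delays [5]–[7] and general arrival orders [8]–[10]. Most of them allow non-convex objectives, but they determine the error only up to numerical constants and require conservative learning rates. Dynamical analyses instead model ASGD by a delay equation [1], [11], which can be solved when the objective is quadratic. This gives the exact stability limit [13], [14] and the exact stationary variance [12]. For $f(x)=\frac L2\|x\|^2$, delay $\tau$ and noise intensity $\sigma$, the stationary solution satisfies

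$$\mathbb E\|\nabla f\|^2=\frac{NL\sigma^2}{2}\,\Phi(L\tau),\qquad \Phi(y)=\frac{1+\sin y}{\cos y}. \tag{1}$$

The closest work is that of Yu, Chen, and Poor [1]. They use the quadratic solution to explain the error floor of ASGD and to select the number of workers. Their experiments suggest that the quadratic predictions remain relevant for neural networks, and they leave a non-convex theory open. Such an extension is not automatic. For example, the heavy-ball method tuned on quadratics can fail on strongly convex functions [15]. A non-convex landscape could likewise resonate with the oscillations caused by delay.

This paper proves that no smooth landscape has a larger error floor than (1). The staleness is constant throughout, and the objective is $L$-smooth and bounded below. The contributions are as follows.

- For the SDDE with isotropic Gaussian noise, which is the noise model of [1], formula (1) is the worst-case error floor in every dimension and for every $L\tau<\pi/2$. Among $C^2$ objectives for which the laws of the solution are tight, only the quadratic attains it (Theorem 2).
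- For the discrete algorithm with any unbiased square-integrable noise, we prove a delayed version of the inequality in [4]. Both of its constants are exact for at most three workers, and for any number of workers in the lower half of the stable range. They are within $11.7\%$ of exact on the whole stable range (Theorem 1).
- With four workers, a learning rate near the stability limit and suitable non-Gaussian noise, the quadratic is not the worst case for that inequality (Proposition 1).
- The theorems yield a bound on the training time and exact rules for the learning rate and the number of workers (Section IV).

Summing smoothness inequalities and testing the result in the frequency domain is standard in absolute stability theory [17] and its applications to optimization [15]. Combining such inequalities with tailored weights follows the idea of performance estimation [16]. The additional ingredients here are an identity linking the slacks of these inequalities and a positive operator that removes the two slowest characteristic roots.

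Section II describes the model, and Section III proves the two theorems. Section IV treats parameter selection, Section V gives the four-worker example, and Section VI concludes.

## II. System Model

| Notation | Description | Notation | Description |
|---|---|---|---|
| $K$ | Number of workers | $N$ | Dimension |
| $m=K-1$ | Step staleness | $\tau$ | Delay in the SDDE |
| $\eta$ | Learning rate | $L$ | Smoothness constant |
| $w_n$ | Gradient noise | $B(t)$ | Standard Wiener process |

### A. Asynchronous Distributed Optimization

*Assumption 1:* The function $f:\mathbb R^N\to\mathbb R$ has an $L$-Lipschitz gradient, and $f^*=\inf f>-\infty$.

The initial model $x_0$ is deterministic, and $\Delta=f(x_0)-f^*$. Assumption 1 implies the standard inequalities

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad f(x)-\tfrac1{2L}\|\nabla f(x)\|^2\ge f^*. \tag{2}$$

Suppose that $K=m+1\ge2$ workers with equal computation times all fetch $x_0$ and then report in turn. The successive fetched models satisfy $x_0=\dots=x_m$ and

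$$x_{n+1}=x_n-\eta\big(\nabla f(x_{n-m})+w_n\big),\qquad n\ge m. \tag{3}$$

*Assumption 2:* Each $w_n$ is square integrable, and $\mathbb E\{w_n\mid\mathcal F_n\}=0$. Here $(\mathcal F_n)$ is a filtration for which $w_j$ is $\mathcal F_n$-measurable when $j<n$.

The continuous model of [1], with $\tau,\sigma>0$, is

$$\mathrm dx(t)=-\nabla f(x(t-\tau))\,\mathrm dt+\sigma\,\mathrm dB(t),\qquad x(t)=x_0\ \text{ on }[-\tau,0]. \tag{4}$$

Recursion (3) is the Euler scheme of (4) when $\tau=\eta m$ and the $w_n$ are independent $\mathcal N(0,\sigma^2\eta^{-1}I)$ vectors.

### B. Definitions of the Key Mathematical Concepts

**Definition 1.** The error floor of (4) is

$$\mathrm{Floor}(f)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|\nabla f(x(t))\|^2\,\mathrm dt.$$

**Definition 2.** The learning rate is *stable* if $0<a:=\eta L<2\sin\frac{\pi}{4m+2}$. In that case write $a=2\sin(\vartheta/2)$ with $0<(2m+1)\vartheta<\pi$, and set

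$$U_s=\frac{\sin s\vartheta}{\sin\vartheta},\qquad \Phi_m(a)=\frac{1+aU_m}{\cos m\vartheta-a/2}. \tag{5}$$

This is the stability range of (3) for $f=\frac L2\|x\|^2$ [13], [14]. Note that $\Phi_m(y/m)\to\Phi(y)$ as $m\to\infty$.

**Lemma 1.** Let $G$ be a mixture, with finite nonnegative total weight, of the functions $C_\nu(t)=\cos(\nu\arccos t)$, $0\le\nu\le1$. Then $G$ extends holomorphically to $\mathbb C\setminus(-\infty,-1]$, and

$$G(t)=G(0)+c_1t+\int_{[1,\infty)}\Big(\frac1s-\frac1{s+t}\Big)\,\mathsf n(\mathrm ds) \tag{6}$$

for some $c_1\ge0$ and a positive measure $\mathsf n$. In particular, $G$ is concave on $[-1,1]$.

*Proof:* The extension is given by $C_\nu(\cosh z)=\cosh\nu z$ for $|\operatorname{Im}z|<\pi$, and it is real on $(-1,\infty)$. The upper half-plane corresponds to $z=x+iy$ with $x>0$ and $0<y<\pi$. There, $\operatorname{Im}\cosh\nu z=\sinh\nu x\sin\nu y\ge0$. By Nevanlinna's theorem [18], a holomorphic function with these two properties has the form (6). $\square$

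## III. A Worst-Case Framework for Convergence Analysis of ASGD

All proofs take $L=1$. For (3), this amounts to replacing $(f,\eta,w_n)$ by $(f/L,\eta L,w_n/L)$. For (4), we replace $(f,t,\tau,\sigma^2)$ by $(f/L,Lt,L\tau,\sigma^2/L)$.

### A. A Framework Based on Gradient Correlations

Fix a stable learning rate and a horizon $J\ge m$. Set $w_n=0$ for $n\ge J$, which leaves $x_0,\dots,x_J$ unchanged. Write

$$f_n=f(x_n),\qquad g_n=\nabla f(x_n),\qquad \psi_n=f_n-\tfrac12\|g_n\|^2.$$

**Lemma 2.** $\sum_{n\ge0}\mathbb E\|g_n\|^2<\infty$.

*Proof:* See Appendix A. $\square$

Translate the coordinates so that $x_0=g_0$. For $n<0$ put $x_n=g_n=0$ and $f_n=\psi_n=\psi_0$. Then, for all $n\in\mathbb Z$,

$$x_{n+1}-x_n=-ag_{n-m}+\xi_n,$$

where $\xi_{-1}=g_0$, $\xi_n=-aw_n$ for $n\ge m$, and $\xi_n=0$ otherwise. In the mean-square sense, the $\xi_n$ are mutually orthogonal, and $\xi_n$ is orthogonal to $x_j$ and $g_j$ for $j\le n$.

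The slacks in the descent inequality and in the Lipschitz inequality are

$$b(i,j)=f_i+\langle g_i,x_j-x_i\rangle+\tfrac12\|x_j-x_i\|^2-f_j,$$

$$d(i,j)=\tfrac12\|x_j-x_i\|^2-\tfrac12\|g_j-g_i\|^2.$$

For $0\le j-i\le m$, both vanish if $i<0$, and both lie in $[0,\|x_j-x_i\|^2]$ otherwise. Hence the following sums over $n\in\mathbb Z$ are finite for $0\le s\le m$:

$$R_{\pm s}=\sum_n\mathbb E\langle g_n,g_{n+s}\rangle,\quad S_s=\sum_n\mathbb E\,b(n,n+s)\ge0,\quad D_s=\sum_n\mathbb E\,d(n,n+s)\ge0.$$

Finally, let $\Omega=\frac12\sum_n\mathbb E\|\xi_n\|^2$ and $Z=S_1+aD_m$.

**Lemma 3.** The limit $\Psi=\psi_0-\lim_n\mathbb Ef_n$ exists, and

$$aR_m=\tfrac{a^2}2R_0+\Omega+\Psi-S_1, \tag{7}$$

$$R_0-R_s=s\Omega+\tfrac{a^2}2\sum_{|u|<s}(s-|u|)R_u-D_s,\qquad 0\le s\le m, \tag{8}$$

$$S_{s+1}-S_s-aS_{m-s}+aD_{m-s}=Z-aS_m+as\Psi,\qquad 0\le s<m. \tag{9}$$

*Proof:* Summing $\mathbb E\,b(n,n+1)$ shows that $\mathbb Ef_n$ converges and gives (7). For $s\le m$, the gradients in $x_{n+s}-x_n$ have indices below $n$. They are therefore orthogonal to $\xi_n,\dots,\xi_{n+s-1}$, and summing $\mathbb E\,d(n,n+s)$ gives (8).

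For (9), put $h_n=x_n-g_n$. Expanding the squares shows that

$$b(i,j)-d(i,j)=\psi_i-\psi_j+\langle g_i,h_j-h_i\rangle,$$

$$b(i,j+1)-b(i,j)-b(j,j+1)=\langle h_j-h_i,x_{j+1}-x_j\rangle.$$

Let $\Gamma_u=\sum_n\mathbb E\langle g_n,h_{n+u}-h_n\rangle$. The first identity gives $\Gamma_u=S_u-D_u-u\Psi$. The second gives $S_{s+1}-S_s-S_1=-a(\Gamma_m-\Gamma_{m-s})$. Eliminating $\Gamma$ yields (9). $\square$

### B. The Worst Case Given Arbitrary Unbiased Noise

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\eta$ be stable. For every $J\ge m$, the iterates (3) satisfy

$$\eta\sum_{n=0}^{J}\mathbb E\|\nabla f(x_n)\|^2\le c\,\Phi_m(\eta L)\Big(\Delta+\frac{L\eta^2}2\sum_{n=m}^{J-1}\mathbb E\|w_n\|^2\Big), \tag{10}$$

where

1. $c=1$ if $K\le3$ or $\eta L\le2\sin\frac\pi{8m}$;
2. $c=(8+\pi^2)/16<1.117$ in all other cases.

For $f=\frac L2\|x\|^2$ and any stable $\eta$, equality holds with $c=1$ and $J=\infty$.

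*Proof:* Let $\Psi_+=\psi_0-f^*$, so that $\Psi_+\ge\max\{\Psi,0\}$. The bracket in (10) equals $\Omega+\Psi_+$. It suffices to bound $aR_0$.

*Step 1: an exact formula.* By (8), the sequence $Y_s=R_s-D_s$ satisfies $Y_0=R_0$, $Y_1=R_0\cos\vartheta-\Omega$, and

$$Y_{s+1}-2\cos\vartheta\,Y_s+Y_{s-1}=-a^2D_s,\qquad 1\le s<m.$$

Thus $Y_m=R_0\cos m\vartheta-\Omega U_m-a^2\sum_{s=1}^{m-1}U_{m-s}D_s$. Substitution in (7) gives

$$\Big(\cos m\vartheta-\frac a2\Big)aR_0=(1+aU_m)\Omega+\Psi-Z+a^3\sum_{s=1}^{m-1}U_{m-s}D_s. \tag{11}$$

The last sum has the unfavorable sign. We use (9) to absorb it.

*Step 2: proof of part 1.* Define

$$\rho_s=\cos\Big(s\vartheta+\frac\pi4-\frac{(2m-1)\vartheta}4\Big).$$

Then $\rho_0>\dots>\rho_m>0$ and $\rho_{u-1}-\rho_u=a\rho_{m-u}$. In particular, $a\sum_{s<m}\rho_s=\rho_0-\rho_m$. Multiply (9) by $\rho_s$ and sum over $0\le s<m$. The terms $S_1,\dots,S_{m-1}$ on the left cancel, which leaves

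$$\rho_0S_m+a\sum_{u=1}^m\rho_{m-u}D_u=(\rho_0-\rho_m)\frac Za+a\Psi\sum_{s<m}s\rho_s.$$

Since $\rho_s$ decreases, $\sum_{s<m}s\rho_s\le\frac{m-1}2\sum_{s<m}\rho_s$. Also $S_m\ge0$, $\rho_{m-u}\ge\rho_{m-1}$ and $U_{m-u}\le U_{m-1}$. Therefore

$$a^3\sum_{s=1}^{m-1}U_{m-s}D_s\le\chi\Big(Z+\frac{a(m-1)}2\Psi_+\Big),\qquad \chi=aU_{m-1}\frac{\rho_0-\rho_m}{\rho_{m-1}}.$$

We have $U_m\ge2m/\pi>(m-1)/2$. So if $\chi\le1$, the right side of (11) is at most $(1+aU_m)(\Omega+\Psi_+)$, which proves (10) with $c=1$.

For $m=1$, we have $\chi=0$. For $m=2$, we have $\chi=a^2(2+a)$, which is below $1$ because $a<(\sqrt5-1)/2$. Finally, $a\le2\sin\frac\pi{8m}$ means $m\vartheta\le\pi/4$. In that case

$$\rho_{m-1}\ge\sin\frac\pi8\ge\sin\frac{m\vartheta}2,\qquad \rho_0-\rho_m=2\sin\frac{m\vartheta}2\,\sin\frac{\pi+\vartheta}4,$$

and hence

$$\chi\le\frac{2\sin(\pi/4-\vartheta)\sin(\pi/4+\vartheta)}{\cos(\vartheta/2)}=\frac{\cos2\vartheta}{\cos(\vartheta/2)}\le1.$$

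*Step 3: proof of part 2.* Let $G=\sum_{|u|<m}(m-|u|)C_{|u|/m}$. For $0\le\omega\le\pi$,

$$\sum_{|u|<m}(m-|u|)\cos u\omega=\frac{1-\cos m\omega}{1-\cos\omega}\le G(\cos m\omega).$$

Indeed, equality holds for $\omega\le\pi/m$, and a larger $\omega$ with the same value of $\cos m\omega$ has a larger denominator. By Lemma 1, $G$ lies below its tangent at $t_0=\cos m\vartheta$, which reads

$$\frac{a^2}2G(t)\le1-t+\frac{t-t_0}{\omega_0},\qquad \omega_0=\frac{m\tan(\vartheta/2)}{\tan(m\vartheta/2)}.$$

Apply these bounds to (8) with $s=m$, using Parseval's identity. The result is $t_0R_0\le R_m+\omega_0m\Omega$. Together with (7), this gives

$$\Big(\cos m\vartheta-\frac a2\Big)aR_0\le(1+a\omega_0m)(\Omega+\Psi_+).$$

Moreover,

$$\frac{\omega_0m}{U_m}=\frac{m^2\sin^2(\vartheta/2)}{\sin^2(m\vartheta/2)}\le\frac{\pi^2}8,\qquad aU_m=\frac{\sin m\vartheta}{\cos(\vartheta/2)}\le1.$$

Hence $(1+a\omega_0m)/(1+aU_m)\le(8+\pi^2)/16$.

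*Step 4: the quadratic.* Let $k_n$ be the noiseless scalar trajectory for $f=x^2/2$ and $x_0=1$, with $k_n=0$ for $n<0$. All slacks and $\Psi$ vanish, so (11) gives $a\sum_nk_n^2=\Phi_m(a)/2$. With noise, $x_n=k_nx_0-a\sum_jk_{n-j-1}w_j$ is an orthogonal sum, and equality follows. $\square$

*Remark:* Part 1 contains the lower half of the stable range, since $2\sin\frac\pi{8m}\ge\sin\frac\pi{4m+2}$. Under its conditions, the worst long-run average of $\mathbb E\|\nabla f(x_n)\|^2$ for noise of variance at most $\varsigma^2$ is exactly $\frac12\eta L\varsigma^2\Phi_m(\eta L)$.

### C. The Worst Case Given Isotropic Gaussian Noise

For the SDDE, the factor $1.117$ in the error floor can be removed on the whole stability range.

**Theorem 2.** Let Assumption 1 hold, and let $L\tau<\pi/2$. For every $T>0$, the solution of (4) satisfies

$$\int_0^T\mathbb E\|\nabla f(x(t))\|^2\,\mathrm dt\le\Phi(L\tau)\Big[\frac65\Delta+\frac{NL\sigma^2}2(T+3\tau)-\frac{\sigma^2}{50}\mathcal M\Big]. \tag{12}$$

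Here $\mathcal M=\int_0^T\mathbb E\operatorname{tr}\big(LI-\nabla^2f(x(t))\big)\,\mathrm dt\ge0$ if $f\in C^2$, and $\mathcal M=0$ otherwise. Consequently, over all $f$ satisfying Assumption 1,

$$\max_f\ \mathrm{Floor}(f)=\frac{NL\sigma^2}2\cdot\frac{1+\sin L\tau}{\cos L\tau}. \tag{13}$$

If $f\in C^2$ attains this maximum and the laws of $x(t)$, $t\ge0$, are tight, then $\nabla^2f\equiv LI$.

The proof compares the response of (4) to its noise with that of the quadratic. Let $k$ and $\bar k$ vanish on $(-\infty,0)$, equal $1$ at $0$, and solve

$$k'(t)=-k(t-\tau),\qquad \bar k'(t)=\bar k(t-\tau).$$

The function $k$ is the quadratic response, and it decays exponentially for $\tau<\pi/2$ [19]. The growing function $\bar k$ will bound the response for a general objective.

Let $r(u)=\int k(t)k(t+u)\,\mathrm dt$. This function is even, $r(\tau)=1/2$, and $r'(u)=-r(u-\tau)$ for $u>0$. It follows that $r''=-r$ on $(0,\tau)$, and so, as in [12],

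$$r(u)=\tfrac12\Phi(\tau)\cos u-\tfrac12\sin u,\qquad 0\le u\le\tau.$$

For real $\alpha,\beta$, define a bounded symmetric operator on $L^2(\mathbb R)$ by

$$(\mathcal Pv)(t)=\alpha v(t)+\frac\beta2\big(v(t+\tau)+v(t-\tau)\big)-\frac12\int_{-\tau}^{\tau}(\tau-|u|)v(t+u)\,\mathrm du.$$

It acts coordinatewise on vector-valued functions. Set $A=\mathcal Pr$, so that $A(u)=\langle\mathcal Pk,k(\cdot-u)\rangle_{L^2}$. The formula for $r$ gives

$$(1-\alpha)\Phi(\tau)=1+\beta+\tau-2A(0). \tag{14}$$

The next lemma chooses $\alpha,\beta$ so that $A$ decays faster than $\bar k$ grows.

**Lemma 4.** Let $0<\tau<\pi/2$ and $\tau\ne1/e$. There are $0<\alpha<1$ and $0\le\beta\le0.111\tau^2$ such that $\mathcal P$ is positive semidefinite and, for $u,s\ge0$,

$$|A(u)|\le A(0)\le\frac\beta4+0.1\tau,\qquad |A(\tau+s)|\le0.03\,\tau\,e^{-\pi s/(2\tau)}. \tag{15}$$

*Proof:* See Appendix B. $\square$

Now switch off the noise in (4) after time $T$. Write $g_t=\nabla f(x(t))$ for $t\ge-\tau$, and $g_t=0$ before. By Gronwall's inequality, the Euler scheme with $\eta=\tau/m$ converges in mean square on bounded intervals. Theorem 1 therefore implies $\int_{\mathbb R}\mathbb E\|g_t\|^2\,\mathrm dt<\infty$.

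**Lemma 5.** Let $f$ be smooth, and let $\alpha,\beta$ be as in Lemma 4. Then

$$\mathbb E\langle g,\mathcal Pg\rangle_{L^2}\ge N\sigma^2TA(0)-\Big(\frac\beta2+0.44\Big)\sigma^2\mathcal M-2N\sigma^2\tau^2.$$

*Proof:* See Appendix C. $\square$

*Proof of Theorem 2:* Mollification preserves Assumption 1 and approximates $\nabla f$ uniformly. The solutions then converge uniformly on $[0,T]$, and $\mathcal M$ converges if $f\in C^2$. So it suffices to prove (12) for smooth $f$. The case $L\tau=1/e$ follows by letting a larger smoothness constant decrease to $L$.

Put $R(u)=\int\mathbb E\langle g_t,g_{t+u}\rangle\,\mathrm dt$ and $\mathcal E=\Delta+N\sigma^2T/2$. Itô's formula and $f\ge f^*$ give

$$R(\tau)\le\mathcal E-\tfrac12\sigma^2\mathcal M. \tag{16}$$

For $t\ge-\tau$, the increment $x(t+\tau)-x(t)$ is the sum of $-\int_{t-\tau}^tg_s\,\mathrm ds$ and an independent noise increment. Its norm bounds $\|g_{t+\tau}-g_t\|$. For $-2\tau\le t<-\tau$, we have $\|g_{t+\tau}-g_t\|^2\le2\Delta$ by (2). Integrating over $t$ gives

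$$R(0)-R(\tau)\le\tau\mathcal E+\int_0^\tau(\tau-u)R(u)\,\mathrm du. \tag{17}$$

The last integral equals $\alpha R(0)+\beta R(\tau)-\mathbb E\langle g,\mathcal Pg\rangle_{L^2}$. Let $Q$ denote the quantity in (14). Combining (16), (17) and Lemma 5, we obtain

$$\frac{Q}{\Phi(\tau)}R(0)\le(1+\beta+\tau)\Delta+Q\,\frac{N\sigma^2T}2+2N\sigma^2\tau^2-0.06\,\sigma^2\mathcal M.$$

By Lemma 4, $\beta<0.274$ and $1+\beta/2+0.8\tau\le Q<3$. Hence $(1+\beta+\tau)/Q\le6/5$ and $2\tau/Q\le3/2$. This proves (12), and (13) follows from (12) and (1).

If $f\in C^2$ attains the maximum, then (12) forces $\mathcal M/T\to0$ along a sequence of horizons. For $t\ge\tau$, $x(t)$ is the sum of a vector determined at time $t-\tau$ and an independent $\mathcal N(0,\sigma^2\tau I)$ vector. Under tightness, every ball therefore has probability bounded below uniformly in $t\ge\tau$. So the continuous nonnegative function $\operatorname{tr}(LI-\nabla^2f)$ vanishes everywhere. Since $\nabla^2f\preceq LI$, this gives $\nabla^2f\equiv LI$. $\square$

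*Remark:* For $L\tau\ge\pi/2$, the quadratic response is not square integrable, and the worst-case floor is infinite. Thus the worst-case floor of (4) is determined for every delay.

## IV. Parameter Optimization for ASGD

### A. The Number of Workers

Let $\varsigma^2$ be the total variance of one stochastic gradient. The parameters of (4) are then $\tau=\eta(K-1)$ and $N\sigma^2=\eta\varsigma^2$.

**Corollary 1.** In model (4), $\mathrm{Floor}(f)\le\epsilon$ holds for every $f$ satisfying Assumption 1 if and only if

$$K\le1+\frac1{\eta L}\Big(2\arctan\frac{2\epsilon}{\eta L\varsigma^2}-\frac\pi2\Big).$$

*Proof:* Use (13) and $\Phi(y)=\tan(\pi/4+y/2)$. $\square$

For example, [1] recommends $K=1+1/(e\eta L)$ for curvature $L$. In model (4), this choice multiplies the worst-case non-convex floor by exactly $\Phi(1/e)\approx1.457$.

### B. The Training Time and the Learning Rate

The next two results concern algorithm (3) under the hypotheses of Theorem 1. Write $\Phi_m=\Phi_m(\eta L)$.

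**Corollary 2.** Suppose that $\mathbb E\{\|w_n\|^2\mid\mathcal F_n\}\le\varsigma^2$ and $\delta^2>\frac c2\eta L\varsigma^2\Phi_m$. Then the first hitting time $H=\min\{n:\|\nabla f(x_n)\|\le\delta\}$ satisfies

$$\mathbb E\{H\}\le\frac{c\,\Phi_m\Delta}{\eta\big(\delta^2-\frac c2\eta L\varsigma^2\Phi_m\big)}.$$

*Proof:* Apply (10) with the noise $w_n\mathbf 1\{n<H\}$, which leaves the iterates up to time $H$ unchanged. With $H_J=\mathbb E\min\{H,J\}$, this gives $\eta\delta^2H_J\le c\Phi_m(\Delta+\frac12L\eta^2\varsigma^2H_J)$. Rearrange and let $J\to\infty$. $\square$

**Corollary 3.** Let part 1 of Theorem 1 apply, and consider noise with $\mathbb E\|w_n\|^2\le\varrho\,\mathbb E\|\nabla f(x_{n-m})\|^2$. Then $\sum_n\mathbb E\|\nabla f(x_n)\|^2$ is finite for all objectives, initial models and such noises if and only if $\varrho\,\eta L\,\Phi_m<2$.

*Proof:* If the condition holds, the noise term in (10) is absorbed by the left side. Otherwise take the quadratic, $x_0\ne0$, and $w_n=\pm\sqrt\varrho\,\nabla f(x_{n-m})$ with independent fair signs. The equality case of Theorem 1 then excludes a finite sum. $\square$

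## V. A Numerical Example with Four Workers

**Proposition 1.** For $K=4$, there are a stable learning rate, a smooth strongly convex function on $\mathbb R$, and noise satisfying Assumption 2 for which (10) fails with $c=1$.

*Proof:* Let $L=1$, $m=3$, $a_*=2\sin(\pi/14)$, and

$$(e_0,e_1,e_2,e_3)=(0.9,\,-1.15,\,-0.39,\,1.64).$$

Let $y^{(l)}_n=\sum_{j<l}e_jk_{n-j}$ be the response of the quadratic to the first $l$ of these impulses. Then $y_3^{(4)}=1$, and we call this value the peak. We first show that all other values are smaller. At $a=a_*$, direct evaluation gives the following figures, rounded to three decimals.

| $l$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Largest $y_n^{(l)}$ for $n\le12$, excluding the peak | 0.900 | 0.900 | 0.964 | 0.996 |
| Modulus of $\sum_{j<l}e_j\exp(-ij\pi/7)$ | 0.900 | 0.517 | 0.889 | 0.795 |

For larger $n$, use $k_n=\sum_zz^{n+1}/(4z-3)$, where $z$ runs over the roots of $z^4-z^3+a$. The roots $\exp(\pm i\pi/7)$ have $2/|4z-3|<1.089$, so they contribute at most $0.981$ to $y_n^{(l)}$. The other two have $|z|<0.668$ and $2/|4z-3|<0.4$, so they contribute less than $0.013$ when $n\ge13$. The roots depend continuously on $a$ and lie in the unit disk for $a<a_*$. Hence, for $a$ slightly below $a_*$, all values other than the peak are at most $0.997$.

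Let $r_j=\sum_nk_nk_{n+j}$. Step 1 of the proof of Theorem 1 gives $r_j=r_0\cos j\vartheta-U_j/2$ for $j\le3$, and $r_0\to\infty$ as $a\uparrow a_*$. Since $\sum_je_j\cos(j\pi/7)<-0.014$, we can also arrange that $\sum_je_jr_j<0$. Fix such an $a$.

Start from $x_0=0$ and attempt the four impulses at consecutive steps. Attempt $j$ sets $-aw=e_j$ with probability $p$. Otherwise it sets $-aw=-pe_j/(1-p)$, and the noise stops permanently. This noise is unbiased. For small $p$, every iterate of the quadratic is at most $0.998$, except for the peak, which is reached with probability $p^4$.

Now take $f(x)=\frac12x^2-\frac\epsilon2(x-0.999)_+^2$, and put $\epsilon'=0.001\epsilon$. For small $\epsilon$, only the peak lies in the modified region. The gradient $n\ge0$ steps after the peak changes by $-\epsilon'(k_n-k_{n-1})$. Since $r_u-r_{u+1}=ar_{3-u}$ for $0\le u\le3$, the sum $\sum_n\mathbb E\|\nabla f(x_n)\|^2$ increases by at least

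$$-2p^4\epsilon'a\sum_je_jr_j>0.$$

The right side of (10) is unchanged, and the quadratic gave equality at $J=\infty$. So (10) fails with $c=1$ for large $J$. $\square$

## VI. Conclusion

For constant staleness and isotropic Gaussian noise, the SDDE error floor of a quadratic is the exact worst case over all smooth objectives that are bounded below. This holds on the entire stability range. The discrete algorithm has the same property under arbitrary unbiased noise when there are at most three workers or the learning rate is in the lower half of its stable range. At every stable learning rate, it has this property up to a factor $1.117$.

Two questions remain open. The first is the exact discrete constant near the stability limit for four or more workers, including the case of Gaussian noise. The second is the extension to random or time-varying staleness.

## Appendix A: Proof of Lemma 2

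Let $\vartheta_*=\pi/(2m+1)$ and $a_*=2\sin(\vartheta_*/2)$, so that $\cos m\vartheta_*=a_*/2$. The Chebyshev polynomial $T_m$ is convex and increasing on $[\cos(\pi/m),1]$. It equals $-1$ at the left endpoint and is at least $-1$ on $[-1,1]$. Hence, on $[-1,1]$, it lies above its tangent at $\cos\vartheta_*$. With $2\mu=T_m'(\cos\vartheta_*)>0$, this says that

$$\cos m\omega+\mu|1-e^{i\omega}|^2\ge\mu a_*^2+\frac{a_*}2>\mu a^2+\frac a2=:\gamma^2.$$

Set $p_1=\gamma/a$ and $p_2=p_1-1/(2\gamma)$. Then $0<p_2<p_1$ and $p_1p_2=\mu$. The last inequality implies that, for some $\kappa<1$ and all $\omega$,

$$\Big|\gamma e^{-im\omega}-\frac1{2\gamma}\Big|\le\kappa\,|p_1e^{i\omega}-p_2|.$$

Define $u_n=p_1g_{n+1}-p_2g_n$ and $v_n=\gamma g_{n-m}-g_n/(2\gamma)$, with $g_n=0$ for $n<0$. Both $g$ and $v$ are outputs of stable causal filters with input $u$. Parseval's identity for the truncated input gives $\sum_{n\le M}\|v_n\|^2\le\kappa^2\sum_{n\le M}\|u_n\|^2$ for every $M$.

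For $n\ge J$ there is no noise. The Lipschitz condition and (2) then give

$$\begin{aligned}\|u_n\|^2-\|v_n\|^2&=\mu\|g_{n+1}-g_n\|^2-\gamma^2\|g_{n-m}\|^2+\langle g_n,g_{n-m}\rangle+\frac{\|g_{n+1}\|^2-\|g_n\|^2}{2a}\\&\le\frac{\psi_n-\psi_{n+1}}a.\end{aligned}$$

Since $\psi_n\ge f^*$, summation yields

$$(1-\kappa^2)\sum_n\|u_n\|^2\le\sum_{n<J}\|u_n\|^2+\frac{\psi_J-f^*}a.$$

The right side has finite expectation, and so does $\sum_n\|g_n\|^2$. $\square$

## Appendix B: Proof of Lemma 4

*Characteristic roots.* Let $\Xi(\lambda)=\lambda+e^{-\lambda\tau}$. Its zeros are $\lambda=z/\tau$, where $z$ runs over the values of the Lambert function at $-\tau$. For $\tau\in(0,\pi/2)\setminus\{1/e\}$, they are simple, have negative real parts, and fall into two groups [19], [20].

- There are two *slow* roots. They are real if $\tau<1/e$. If $\tau>1/e$, they are conjugate, with $0<|\operatorname{Im}z|<\pi/2$.
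- For each $j\ge1$, there is one conjugate pair of *fast* roots, with $2\pi j<|\operatorname{Im}z|<2\pi j+\pi/2$.

A nonreal root with $y=|\operatorname{Im}z|$ has $\operatorname{Re}z=-y\cot y$ and $|z|=y/\sin y$. For any root, write $\zeta=e^{\lambda\tau}=-1/\lambda$.

*Choice of $\alpha$ and $\beta$.* Let $G=\tau^2\int_0^1(1-\nu)C_\nu\,\mathrm d\nu$. Then

$$G(\cosh\lambda\tau)=\frac{\cosh\lambda\tau-1}{\lambda^2}\qquad\text{for }|\operatorname{Im}\lambda\tau|<\pi.$$

Let $t_1,t_2$ be the values of $\cosh z$ at the slow roots. They are distinct and have positive real parts, and they are either conjugate or both greater than $1$. Let $\alpha+\beta t$ be the affine function that agrees with $G$ at $t_1$ and $t_2$. Its coefficients are real, and (6) gives

$$0\le\beta=c_1+\int\frac{\mathsf n(\mathrm ds)}{(s+t_1)(s+t_2)}\le G'(0)=\Big(\frac{16}{\pi^3}-\frac4{\pi^2}\Big)\tau^2\le0.111\tau^2,$$

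$$\alpha+\beta t-G(t)=(t-t_1)(t-t_2)\int\frac{\mathsf n(\mathrm ds)}{(s+t)(s+t_1)(s+t_2)}\ge0,\qquad -1<t\le1.$$

In particular, $\alpha\ge G(0)>0$. The Fourier symbol of $\mathcal P$ is $\alpha+\beta\cos\omega\tau-(1-\cos\omega\tau)/\omega^2$. It is nonnegative because $(1-\cos\omega\tau)/\omega^2\le G(\cos\omega\tau)$. Thus $\mathcal P$ is positive semidefinite, and $|A(u)|\le A(0)$.

*Expansion of $A$.* By Plancherel's theorem,

$$r(u)=\frac1{2\pi i}\int_{i\mathbb R}\frac{e^{\lambda u}}{\Xi(\lambda)\Xi(-\lambda)}\,\mathrm d\lambda.$$

For $u\ge0$, close the contour along $\operatorname{Im}\lambda=\pm n\pi/\tau$ and $\operatorname{Re}\lambda=-n\pi/\tau$. The integrand is $O(n^{-2})$ there, so

$$r(u)=\sum_\lambda\gamma_\lambda e^{\lambda u},\qquad \gamma_\lambda=\frac{-\lambda}{(1+\tau\lambda)(1+\lambda^2)}.$$

Since $r''(s)=r(s-2\tau)$ for $s>\tau$, we have, for $u\ge0$,

$$\int_{-\tau}^\tau(\tau-|v|)r(u+v)\,\mathrm dv=r(u+3\tau)-2r(u+2\tau)+r(u+\tau).$$

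At a slow root, the interpolation condition reads $\alpha+\frac\beta2(\zeta+\zeta^{-1})=\frac12\zeta(1-\zeta)^2$. Using this and $r(\tau)=1/2$, we obtain

$$A(\tau+s)=\sum_{\rm fast}\gamma_\lambda\Big[\frac\beta2(1+\zeta^2)+\alpha\zeta-\frac12\zeta^2(1-\zeta)^2\Big]e^{\lambda s},\qquad s\ge0, \tag{18}$$

$$A(0)=\frac\beta2(1-\Lambda)+\sum_{\rm fast}\gamma_\lambda\Big[\alpha-\frac12\zeta(1-\zeta)^2\Big],\qquad \Lambda=\sum_{\rm slow}\frac1{1+z}. \tag{19}$$

*The fast roots.* Write $y=2\pi j+\pi/2-\delta$. Then

$$|z|=\frac y{\cos\delta}\ge y+\pi\delta^2\ge2\pi j+\frac\pi2-\frac1{4\pi}>2\pi j+1.49.$$

Consequently $|\zeta|=\tau/|z|<0.203<e^{-\pi/2}$ and $\frac12|\zeta||1-\zeta|^2<0.147$. Moreover,

$$|\gamma_\lambda|\le\frac{\tau}{|z|^2(1-1/|z|)(1-|\zeta|^2)}\le\frac{1.2\tau}{|z|^2}.$$

By convexity, the sum of $(2\pi j+1.49)^{-2}$ over $j\ge2$ is at most the corresponding integral from $3/2$. Hence

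$$\sum_{\rm fast}|\gamma_\lambda|\le2.4\tau\Big(\frac1{7.77^2}+\frac1{2\pi(3\pi+1.49)}\Big)\le0.075\tau.$$

*The slow roots.* If $\tau>1/e$, then $1+z=p\pm iy$ with $p=1-y\cot y\in[y^2/3,1]$. Hence $\Lambda=2/(p+y^2/p)\ge1/2$.

If $\tau<1/e$, the slow roots are $z=-1+p$ and $z=-1-q$, with $0<p<1$ and $q>0$. They satisfy $(1+q)e^{-q}=(1-p)e^p\le(1+p)e^{-p}$. Hence $q\ge p$ and $\Lambda\ge0$. In this case we also have $\beta/4\le0.011\tau$.

In both cases, (19) gives

$$A(0)\le\frac\beta4+0.011\tau+0.075\tau(\alpha+0.147).$$

Inserting this in (14) yields $(1-\alpha)(\Phi(\tau)-0.15\tau)\ge1+0.8\tau$. Thus $\alpha<1$, and $A(0)\le\beta/4+0.1\tau$. The bracket in (18) then has modulus below $0.4$, and $|e^{\lambda s}|=|\zeta|^{s/\tau}$. This proves (15). $\square$

## Appendix C: Proof of Lemma 5

*Response to the noise.* Let $V_t=\nabla^2f(x(t))$. For $s\ge0$, define matrices $X_{t,s}$ by

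$$\partial_tX_{t,s}=-V_{t-\tau}X_{t-\tau,s},\qquad X_{s,s}=I,\qquad X_{t,s}=0\ \text{ for }t<s.$$

Iterating this equation gives the finite expansion

$$X_{t,s}=\sum_{l\ge0}(-1)^l\int V_{u_l}\cdots V_{u_1}\,\mathrm du,$$

where the integral is over $u_1\ge s$, $u_{i+1}\ge u_i+\tau$ and $u_l\le t-\tau$. It follows that $\|X_{t,s}\|\le\bar k(t-s)$ and $\partial_sX_{t,s}=X_{t,s+\tau}V_s$ for almost every $s<t$.

Put $q(t,s)=\mathbb E\operatorname{tr}\big((I-V_t)X_{t,s}\big)$ and $\varepsilon(t)=q(t,t)\in[0,2N]$. Thus $\mathcal M=\int_0^T\varepsilon(t)\,\mathrm dt$. Because $I-V_t$ is positive semidefinite,

$$|q(t,s)|\le\varepsilon(t)\,\bar k(t-s),\qquad |\partial_sq(t,s)|\le\varepsilon(t)\,\bar k(t-s-\tau). \tag{20}$$

Let $\kappa_s(u)=\mathbb E\operatorname{tr}(V_{s+u}X_{s+u,s})$. The derivative of $g_t$ with respect to the noise at time $s\le T$ is $\sigma V_tX_{t,s}$. For deterministic scalar $v\in L^2[0,T]$, Gaussian integration by parts [21] therefore gives

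$$\mathbb E\Big\langle g_t,\int_0^Tv(s)\,\mathrm dB(s)\Big\rangle=\sigma\int_0^Tv(s)\kappa_s(t-s)\,\mathrm ds. \tag{21}$$

By duality, $\sigma^2\int_0^T\|\kappa_s\|_{L^2}^2\,\mathrm ds\le N\int\mathbb E\|g_t\|^2\,\mathrm dt<\infty$.

*Comparison with the quadratic.* Let $y_t=\sigma\int_0^Tk(t-s)\,\mathrm dB(s)$, so that $\mathbb E\langle y,\mathcal Py\rangle_{L^2}=N\sigma^2TA(0)$. Expanding $\mathbb E\langle g-y,\mathcal P(g-y)\rangle_{L^2}\ge0$ and using (21) gives

$$\mathbb E\langle g,\mathcal Pg\rangle_{L^2}\ge N\sigma^2TA(0)+2\sigma^2\mathcal I,\qquad \mathcal I=\int_0^T\langle\kappa_s-Nk,\mathcal Pk\rangle_{L^2}\,\mathrm ds. \tag{22}$$

The function $\ell_s(u)=\mathbb E\operatorname{tr}X_{s+u,s}=\kappa_s(u)+q(s+u,s)$ satisfies $\ell_s(0)=N$ and $\ell_s'(u)=-\kappa_s(u-\tau)$. Variation of constants gives

$$\kappa_s(u)-Nk(u)=-q(s+u,s)+\int_0^uk(u-v-\tau)\,q(s+v,s)\,\mathrm dv.$$

Also $A'(v)=-(\mathcal Pk)(v)+A(v+\tau)$ almost everywhere. Hence

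$$\mathcal I=\int_0^\infty\int_0^{t\wedge T}q(t,s)A'(t-s)\,\mathrm ds\,\mathrm dt.$$

The exchanges of integrals are valid because $|\ell_s(u)|\le N+\sqrt u\,\|\kappa_s\|_{L^2}$, while $k$ and $\mathcal Pk$ decay exponentially. After integration by parts, the inner integral equals

$$q(t,0)A(t)-q(t,t\wedge T)\,A(t-t\wedge T)+\int_0^{t\wedge T}\partial_sq(t,s)\,A(t-s)\,\mathrm ds.$$

Apply (20). Bound $\varepsilon(t)$ by $2N$ in the first term, and in all terms when $t>T$. This gives

$$\mathcal I\ge-(A(0)+I_0)\mathcal M-2N(2I_1+I_2),$$

where

$$I_0=\int_0^\infty|A(\tau+s)|\bar k(s)\,\mathrm ds,\quad I_1=\int_0^\infty|A(s)|\bar k(s)\,\mathrm ds,\quad I_2=\int_0^\infty(\tau+s)|A(\tau+s)|\bar k(s)\,\mathrm ds.$$

*The constants.* Let $\theta=\pi/(2\tau)>1$. The Laplace transform of $\bar k$ at $\theta$ is

$$\hat k=\frac1{\theta-e^{-\pi/2}}\le\min\{1.27,\ 0.81\tau\}.$$

The transforms of $\bar k(s+\tau)$ and $s\bar k(s)$ at $\theta$ are $(1+\hat k)/\theta$ and $(1+\tau e^{-\pi/2})\hat k^2$, respectively. By (15) and $A(0)\le0.144\tau$,

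$$I_0\le0.04\tau,\qquad I_1\le0.19\tau^2,\qquad I_2\le0.08\tau^2.$$

Thus $A(0)+I_0\le\beta/4+0.22$ and $2I_1+I_2\le\tau^2/2$. Substitution in (22) proves the lemma. $\square$

## References

[1] S. Yu, W. Chen, and H. V. Poor, "Distributed stochastic gradient descent with staleness: A stochastic delay differential equation based framework," arXiv:2406.11159.

[2] A. Agarwal and J. C. Duchi, "Distributed delayed stochastic optimization," in *Proc. NeurIPS*, 2011.

[3] S. Dutta, G. Joshi, S. Ghosh, P. Dube, and P. Nagpurkar, "Slow and stale gradients can win the race: Error-runtime trade-offs in distributed SGD," in *Proc. AISTATS*, 2018.

[4] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, 2013.

[5] X. Lian, Y. Huang, Y. Li, and J. Liu, "Asynchronous parallel stochastic gradient for nonconvex optimization," in *Proc. NeurIPS*, 2015.

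[6] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," in *Proc. ALT*, 2020.

[7] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: SGD with delayed gradients," *J. Mach. Learn. Res.*, vol. 21, 2020.

[8] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," in *Proc. NeurIPS*, 2022.

[9] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," in *Proc. NeurIPS*, 2022.

[10] "Delay-independent constant stepsizes suffice for pure asynchronous SGD," arXiv:2612.47628.

[11] L. He, Q. Meng, W. Chen, Z.-M. Ma, and T.-Y. Liu, "Differential equations for modeling asynchronous algorithms," in *Proc. IJCAI*, 2018.

[12] U. Küchler and B. Mensch, "Langevins stochastic differential equation extended by a time-delayed term," *Stochastics Stochastics Rep.*, vol. 40, 1992.

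[13] S. A. Levin and R. M. May, "A note on difference-delay equations," *Theor. Popul. Biol.*, vol. 9, 1976.

[14] N. Giladi, M. Shpigel Nacson, E. Hoffer, and D. Soudry, "At stability's edge: How to adjust hyperparameters to preserve minima selection in asynchronous training of neural networks?" in *Proc. ICLR*, 2020.

[15] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[16] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, vol. 145, 2014.

[17] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[18] W. F. Donoghue, *Monotone Matrix Functions and Analytic Continuation*. Springer, 1974.

[19] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

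[20] R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey, and D. E. Knuth, "On the Lambert W function," *Adv. Comput. Math.*, vol. 5, 1996.

[21] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
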